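# Provable Gradient Training of Transformers for In-Context Learning of Linear Systems and Linear Elliptic PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer with one linear self-attention layer can learn in context to solve the linear systems obtained by discretizing elliptic PDEs. The published generalization bounds for this model concern a global minimizer of a nonconvex empirical risk, and do not say whether training finds one. We prove a stronger bound for gradient descent itself. The only change to the training problem is that the operator-norm ball containing the value matrix is replaced by one that excludes zero. From every initialization, projected gradient descent on both attention matrices then reaches risk $O(1/m+1/n^2+\log N/(nN))$ in $O(\log n)$ steps. Here $N$ is the number of training tasks, and the training and test prompt lengths $n$ and $m$ are arbitrary. Neither Gaussian covariates nor task diversity is required. For diverse tasks, the trained transformer converges geometrically to the global empirical risk minimizer of the original problem. We also give explicit, dimension-free bounds for one pass of stochastic gradient descent, and deduce an $H^1$-error bound for elliptic PDEs whose statistical part is independent of the mesh.

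## 1 Introduction

Pre-trained transformers can solve a new problem from a few worked examples, with their weights held fixed. This ability, called **in-context learning (ICL)**, is now used in scientific computing, where one model is prompted with source–solution pairs of a differential equation and returns the solution for a new source (Yang et al. [2023]).

Cole et al. [2024] gave an error analysis of this procedure for linear elliptic PDEs. After discretization, a task is a $d\times d$ linear system, and the model is a linear attention layer with a value matrix $P$ and a key–query matrix $Q$. Their main theorem concerns a global minimizer $\widehat\theta$ of the empirical risk over an operator-norm ball. For $N$ training prompts of length $n$ and a test prompt of length $m\le n$, it states that, up to logarithms,

$$\mathcal R_m(\widehat\theta)\lesssim \frac1m+\frac1{n^2}+\frac{d^2}{\sqrt N}.\tag{1}$$

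The empirical risk is a nonconvex quartic in $(P,Q)$, so (1) does not cover the output of a gradient method. For scalar labels, the relevant value weight is a single number and the training dynamics are well studied. For linear systems, $P$ and $Q$ act on opposite sides of a random matrix, and none of these matrices need commute. The goal of this paper is to prove **scaling laws for the transformer that gradient training returns**.

### 1.1 Main contributions

- We strengthen (1) to a bound for projected gradient descent from every initialization, and for every stationary point, in a recentred parameter ball. The rate in $N$ improves to $\log N/(nN)$, the restriction $m\le n$ disappears, and moment conditions replace Gaussianity and boundedness; see Theorem 1.
- For diverse tasks, we show that the same iteration computes the estimator in (1) at a geometric rate; see Theorem 2.
- We prove an explicit, dimension-free oracle inequality for one pass of stochastic gradient descent on $P$ and $Q$; see Theorem 3 and Corollary 1.
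- We deduce a mesh-independent bound on the statistical $H^1$-error for elliptic PDEs; see Corollary 2.

### 1.2 Related work

**ICL of linear systems and PDEs.** The closest works are Cole et al. [2024] and its revision, Cole et al. [2025]. The revision replaces $N^{-1/2}$ in (1) by $N^{-1}$ under a structural condition on uniqueness of best approximations, which is conjectured there to follow from task diversity. Cole et al. [2026] verify diversity for discretized random Schrödinger operators. The guarantees in all three papers assume a global empirical risk minimizer.

**Training of attention layers.** For scalar regression, Zhang et al. [2024] prove convergence of population gradient flow from a structured initialization. Wu et al. [2024] give dimension-free bounds for stochastic gradient descent in a reduced model that is linear in its one trainable matrix. Chen et al. [2024] treat vector labels with multi-head softmax attention, under a block structure on the tasks. Goel et al. [2026] obtain fast global convergence for softmax attention by preconditioning. In our setting, freezing $P$ would leave a convex least-squares problem. The difficulty addressed here is joint training of $P$ and $Q$ for general task distributions.

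**Sources of the techniques.** Our proofs use the fact that the residual, multiplied by $P^{-1}$, is linear in $(P^{-1},Q)$. Clearing a denominator in this way is the equation-error idea of system identification (Levy [1959]). Projecting onto a set where a positivity condition controls that denominator parallels the approach of Hardt et al. [2018] to linear dynamical systems. We also use standard error-bound arguments (Bauschke and Borwein [1996], Karimi et al. [2016]), relative loss bounds (Cesa-Bianchi et al. [1996]), and online-to-batch conversion (Cesa-Bianchi et al. [2004]).

## 2 Problem set-up

### 2.1 From elliptic PDEs to linear systems

On a bounded Lipschitz domain $\Omega$, consider

$$-\nabla\cdot(a\nabla u)+Vu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\tag{2}$$

where $a,V\in L^\infty(\Omega)$, $\operatorname{ess\,inf}a>0$ and $V\ge0$. Galerkin discretization in a $d$-dimensional subspace of $H_0^1(\Omega)$ gives a system $Ax=y$. The vector $y$ encodes $f$, and $x$ encodes the discrete solution $u_d$. Random coefficients induce a distribution $p_A$ on the task matrix $A$.

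### 2.2 ICL of linear systems

We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm. A prompt of length $n$ consists of pairs $(y_j,x_j)_{j\le n}$ with $x_j=A^{-1}y_j$, and a query $y$ whose label is $x=A^{-1}y$. The covariates $y_1,\dots,y_n,y$ are i.i.d. and independent of $A\sim p_A$.

**Assumption 1.** *The matrix $A$ is almost surely invertible, $\Sigma=\mathbb E[yy^\top]$ is positive definite, and $\mathbb E\|A^{-1}\|^{2p}+\mathbb E|y|^{4p}<\infty$ for some $p>2$.*

Cole et al. [2024] take $y$ Gaussian and $A$ symmetric positive definite, with $A$ and $A^{-1}$ uniformly bounded. In that setting Assumption 1 holds for every $p$.

### 2.3 Linear transformer architecture

We use the model of Cole et al. [2024]. For $\theta=(P,Q)\in(\mathbb R^{d\times d})^2$, its prediction is

$$\mathrm{TF}_\theta=PSQy,\qquad S=\frac1n\sum_{j=1}^nx_jy_j^\top=A^{-1}Y_n,\qquad Y_n=\frac1n\sum_{j=1}^ny_jy_j^\top.$$

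The prediction depends on $\theta$ only through $P\otimes Q$. In particular, a *rescaling* $(sP,Q/s)$ with $s\neq0$ defines the same transformer.

### 2.4 Training and generalization

Let $(S_i,y^{(i)},x^{(i)})_{i\le N}$ be the context matrices, queries and labels of $N$ independent prompts of length $n$. The empirical risk is

$$\mathcal R_{n,N}(\theta)=\frac1N\sum_{i=1}^N\ell_i(\theta),\qquad \ell_i(\theta)=|PS_iQy^{(i)}-x^{(i)}|^2.$$

The risk on a fresh prompt of length $m$ is $\mathcal R_m(\theta)=\mathbb E|PA^{-1}Y_mQy-A^{-1}y|^2$. Since $Y_m-\Sigma$ is an average of independent centred matrices,

$$\mathcal R_m=\mathcal R_\infty+\frac{\mathcal V}{m},\tag{3}$$

where

$$\mathcal R_\infty(\theta)=\mathbb E|PA^{-1}\Sigma Qy-A^{-1}y|^2,\qquad \mathcal V(\theta)=\mathbb E|PA^{-1}(y_1y_1^\top-\Sigma)Qy|^2.$$

Let $\mathcal M_\infty$ be the zero set of $\mathcal R_\infty$. It contains $\theta^\star=(I,\Sigma^{-1})$. Primes denote the same objects for a test distribution $p_A'$. Following Cole et al. [2024], $p_A$ is *diverse relative to* $p_A'$ if $\mathcal M_\infty\subseteq\mathcal M'_\infty$.

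The estimator in (1) minimizes $\mathcal R_{n,N}$ over $\mathcal B_M=\{\|P\|\le M,\ \|Q\|\le M\}$. We fix $1<\kappa\le M$ and train on the convex subset

$$\Theta=\Big\{(P,Q):\ \big\|P-\tfrac{\kappa+1}2I\big\|\le\tfrac{\kappa-1}2,\quad\|Q\|\le M\Big\}\subset\mathcal B_M.$$

There is no smallness condition on $\kappa$. Any pair with $P+P^\top\succ0$ has a rescaling in $\Theta$ once $\kappa$ and $M$ are large enough. Projected gradient descent is the iteration

$$\theta_{k+1}=\Pi_\Theta\big(\theta_k-\eta\nabla\mathcal R_{n,N}(\theta_k)\big).\tag{4}$$

The Euclidean projection $\Pi_\Theta$ clips the singular values of $P-\frac{\kappa+1}2I$ and of $Q$. The fixed points of (4) are the *stationary points* of $\mathcal R_{n,N}$ on $\Theta$. They include all local minimizers.

## 3 Theoretical results

### 3.1 Error bounds for gradient descent on linear systems

**Theorem 1.** *Let Assumption 1 hold and let $M\ge\|\Sigma^{-1}\|$. There are constants $C,c,\eta_0>0$, depending only on $\kappa$, $M$, $p$ and the laws of $A$ and $y$, with the following property. For any $n\ge1$ and $N\ge2$, with probability at least $1-CN^{1-p/2}$, the iterates (4) satisfy*

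$$\mathcal R_m(\theta_k)\le C\Big(\frac1m+\frac1{n^2}+\frac{\log N}{nN}+e^{-c\eta k}\Big)\tag{5}$$

*simultaneously for all $\theta_0\in\Theta$, $0<\eta\le\eta_0$, $k\ge0$ and $m\ge1$. On the same event:*

1. *Every stationary point of $\mathcal R_{n,N}$ on $\Theta$ satisfies (5) without the last term.*
2. *If $p_A$ is diverse relative to $p'_A$ and $\mathbb E_{p_A'}\|A^{-1}\|^2<\infty$, these bounds also hold for $\mathcal R'_m$, with a constant that depends in addition on $p_A'$.*

With $\eta=\eta_0$, the optimization error falls below $n^{-2}$ after $O(\log n)$ steps. For $m>n$, the precise form of (1) contains an extra term $|1/n-1/m|$, which Cole et al. [2024, Remark 1] expected to be removable. No such term appears in (5).

**Remark 1.** On the same event, every minimizer $\widehat\theta$ of $\mathcal R_{n,N}$ over $\mathcal B_M$ satisfies $\mathcal R_\infty(\widehat\theta)\le C/n$. Hence $\mathcal R_m(\widehat\theta)\le C/m$ for $m\le n$, so our analysis also recovers (1) for the original estimator.

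**Remark 2.** The definiteness of $P+P^\top$ on $\Theta$ is what rules out bad stationary points. For every $P$ such that $P+P^\top$ has eigenvalues of both signs, there is a task distribution satisfying Assumption 1 for which the zero predictor $(P,0)$ is a critical point of every $\mathcal R_n$.

As in (1), the constants in Theorem 1 depend on the task distribution. In particular, they involve the spectral gap $\gamma$ defined in the proof of Lemma 2. The next bound involves no gap and holds for any data set.

**Proposition 1.** *Let $\nabla\mathcal R_{n,N}$ be $L$-Lipschitz on $\Theta$, and let $0<\eta\le1/(2L)$. For all $\theta_0\in\Theta$ and $k\ge1$,*

$$\mathcal R_{n,N}(\theta_k)\le\kappa^2\min_{\|Q\|\le M}\mathcal R_{n,N}(I,Q)+\frac{20\kappa^4M^2d}{\eta(k+1)}.$$

### 3.2 Convergence to the empirical risk minimizer under task diversity

We next show that, for diverse tasks, restricting to $\Theta$ does not change the learned transformer.

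**Assumption 2.** *If deterministic matrices $G,G'$ satisfy $A^{-1}G'=GA^{-1}$ almost surely, then $G=G'$ is a multiple of $I$.*

In the setting of Cole et al. [2024], this is their condition that $\{A_1A_2^{-1}:A_1,A_2\in\operatorname{supp}p_A\}$ has trivial centralizer. Indeed, for symmetric tasks, $AGA^{-1}$ is constant on the support exactly when $G^\top$ lies in that centralizer.

**Theorem 2.** *Add Assumption 2 to the hypotheses of Theorem 1. There are $n_0,C,c,\eta_0>0$, with the same dependence as before, such that the following holds for $n,N\ge n_0$ on the event of Theorem 1. All minimizers $(\widehat P,\widehat Q)$ of $\mathcal R_{n,N}$ over $\mathcal B_M$ define the same transformer. Moreover, for all $\theta_0\in\Theta$, $0<\eta\le\eta_0$ and $k\ge0$,*

$$\Big(\mathcal R_{n,N}(\theta_k)-\min_{\mathcal B_M}\mathcal R_{n,N}\Big)+\big|P_k\otimes Q_k-\widehat P\otimes\widehat Q\big|^2\le Ce^{-c\eta k}.$$

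### 3.3 Dimension-free error bounds for one-pass training

To obtain explicit constants, we use each prompt once and keep $P$ symmetric. Set

$$\Theta_{\rm sym}=\{(P,Q):P=P^\top,\ I\preceq P\preceq\kappa I,\ \|Q\|\le M\},\qquad h_i=M^2\|S_i\|^2|y^{(i)}|^2+|x^{(i)}|^2.$$

Given $\tau>0$ and $\theta_1\in\Theta_{\rm sym}$, run

$$\theta_{i+1}=\Pi_{\Theta_{\rm sym}}\big(\theta_i-\eta_i\nabla\ell_i(\theta_i)\big),\qquad\eta_i=\frac1{16\kappa\max(\tau,h_i)}.\tag{6}$$

The output $\bar\theta=(\bar P,\bar Q)$ is the single transformer given by

$$\bar P=\Big(\frac1N\sum_{i=1}^NP_i^{-1}\Big)^{-1},\qquad\bar Q=\frac1N\sum_{i=1}^NQ_i.$$

**Theorem 3.** *Let the triples $(S_i,y^{(i)},x^{(i)})$ be i.i.d. with any law, and put $\mathcal R_n=\mathbb E\ell_1$. Suppose that $\mathbb E(h_1-\tau)_+\le\tau/N$. Fix $\theta_1\in\Theta_{\rm sym}$, $\delta\in(0,1)$, and $\theta_*=(I,Q_*)$ with $\|Q_*\|\le M$. With probability at least $1-\delta$,*

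$$\mathcal R_n(\bar\theta)\le8\kappa^2\,\mathcal R_n(\theta_*)+\frac{32\kappa^3\tau}N\Big(|\theta_1-\theta_*|^2+\log\frac2\delta\Big).$$

The theorem allows noisy labels, dependence within a prompt, and heavy tails. It does not require $M\ge\|\Sigma^{-1}\|$. For Gaussian covariates it takes the following form.

**Corollary 1.** *In the model of Section 2.2, let $\|A^{-1}\|\le c_A$ almost surely and $y\sim N(0,\Sigma)$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma$, and set*

$$J=\#\{j:\sigma_j\ge1/M\},\qquad\lambda=\|\Sigma\|+\operatorname{Tr}(\Sigma)/n.$$

*There are universal constants $C_0,C$ such that the following holds. Take $N\geq3$, $\kappa=2$, $\theta_1=(I,0)$ and $\tau=C_0c_A^2\operatorname{Tr}(\Sigma)(1+M^2\lambda^2)\log^3N$. With probability at least $1-\delta$, for all $m\ge1$,*

$$\mathcal R_m(\bar\theta)\le Cc_A^2\Big[\sum_{j>J}\sigma_j+\operatorname{Tr}(\Sigma)\Big(\frac Jn+M^2\operatorname{Tr}(\Sigma^2)\Big(\frac1m-\frac1n\Big)_+\Big)\Big]+\frac{C\tau}N\Big(JM^2+\log\frac2\delta\Big).$$

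None of $d$, $\|A\|$ or $\|\Sigma^{-1}\|$ appears in this bound. For $\Sigma=I$, $c_A=1$, $M=2$, $n\ge d$ and $\delta=1/N$, it is of order

$$\frac{d^2}{\min(m,n)}+\frac{d^2}N$$

up to logarithms. The natural scale of the risk here is $\mathbb E|y|^2=d$. The $N$-dependent term is below $\epsilon d$ after about $d/\epsilon$ tasks, compared with $d^2/\epsilon^2$ in (1).

The linear dependence on $d$ is necessary for this algorithm. The matrix $\bar Q$ vanishes on the orthogonal complement of the training queries, so $\mathcal R_m(\bar\theta)\ge d-N$ when $A=\Sigma=I$.

### 3.4 Error bounds for learning elliptic PDEs

Take any $d$-dimensional Galerkin space for (2). Let $y$ be the coordinates of the $L^2$-projection of $f$ in an $L^2$-orthonormal basis of this space. Let $x$ be the coordinates of $u_d$ in an $H^1$-orthonormal basis. Using two bases is permitted because our results do not require symmetric tasks. Write $\widehat u_d$ for the function whose coordinates are predicted by $\bar\theta$.

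**Corollary 2.** *Suppose that $a\ge a_0>0$ almost surely. Let $f$ be a centred Gaussian element of $L^2(\Omega)$, independent of $(a,V)$, whose $j$-th covariance eigenvalue is at most $K_fj^{-\beta}$ for some $\beta>1$. Train as in Corollary 1. With probability at least $1-1/N$, for all $m\ge1$,*

$$\mathbb E\|u-\widehat u_d\|_{H^1}^2\le2\,\mathbb E\|u-u_d\|_{H^1}^2+C\Big(M^{\frac1\beta-1}+\frac{M^{1/\beta}}n+M^2\Big(\frac1m-\frac1n\Big)_++\frac{M^{4+1/\beta}\log^4N}N\Big),$$

*where $C$ depends only on $\Omega,a_0,\beta,K_f$.*

For $m\ge n$ and $M=2\min(n,N^{1/5})$, the statistical error is $O\big(n^{-(1-1/\beta)}+N^{-(1-1/\beta)/5}\log^4N\big)$ on every mesh. In Cole et al. [2024, Example 1], each statistical term grows polynomially in $d$. We do not claim that our exponents are optimal.

## 4 Conclusion

The scaling law for in-context learning of linear systems holds, in a stronger form, for transformers trained by gradient descent. One convex constraint on the value matrix makes every initialization succeed, and for diverse tasks the limit is the global empirical risk minimizer. The results use this constraint and make no claim about unprojected training. They also use the linear action of a single value matrix on the output, so deeper models would need further ideas.

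## A Notation

- Solution matrices: $T=A^{-1}$, and $T_i$ for the $i$-th training prompt.
- Sampling error of the $i$-th context: $\Delta_i=Y_n^{(i)}-\Sigma$.
- Change of variables: $\iota(P,Q)=(P^{-1},Q)$, and $\mathcal K=\iota(\Theta)$.
- Centre of the value ball: $bI$, where $b=(\kappa+1)/2$.
- Euclidean diameter of $\Theta$: $D$, so that $1\le D^2\le5dM^2$.
- Statistical scale: $\varepsilon=1/n+\sqrt{\log N/(nN)}$.

In Appendices B and C, constants depend only on the quantities listed in Theorem 1 and may change from line to line.

## B Proofs for Subsection 3.1

We compare $\mathcal R_{n,N}$ with the empirical risk for infinitely long contexts,

$$F(\theta)=\frac1N\sum_{i=1}^N|r_i(\theta)|^2,\qquad r_i(\theta)=PT_i\Sigma Qy^{(i)}-T_iy^{(i)}.$$

The main step is to construct, at every point of $\Theta$, a short feasible path along which $F$ decreases. The paths are straight lines in the variables $\iota(\theta)$.

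**Lemma 1.** *(a) On $\Theta$ we have $z^\top Pz\ge|z|^2$ for all $z$, $\|P\|\le\kappa$ and $\|P^{-1}\|\le1$. The set $\mathcal K$ is convex, and*

$$|\iota\theta-\iota\theta'|\le|\theta-\theta'|\le\kappa^2|\iota\theta-\iota\theta'|\qquad(\theta,\theta'\in\Theta).\tag{7}$$

*(b) For $\theta=(P,Q)$ and $\theta_*=(P_*,Q_*)$ in $\Theta$, and $t\in[0,1]$, put $\theta(t)=\iota^{-1}\big((1-t)\iota\theta+t\iota\theta_*\big)$. Then $\theta(t)\in\Theta$ and $|\theta(t)-\theta|\le\kappa^2t|\theta-\theta_*|$. For any $(S,y,x)$, the residual $r(\theta)=PSQy-x$ satisfies*

$$\big((1-t)I+tPP_*^{-1}\big)\,r(\theta(t))=(1-t)\,r(\theta)+tPP_*^{-1}\,r(\theta_*).\tag{8}$$

*Proof.* The first three bounds follow from $\|P-bI\|\le b-1$. This constraint is equivalent to

$$P^\top P-b(P+P^\top)+\kappa I\preceq0.$$

Multiplying on the left by $\kappa P^{-\top}$ and on the right by $P^{-1}$ gives the same inequality for $\kappa P^{-1}$. The involution $P\mapsto\kappa P^{-1}$ therefore maps the value ball onto itself. So $\mathcal K$ is a product of two balls and is convex. The identity $P^{-1}-P'^{-1}=P^{-1}(P'-P)P'^{-1}$ gives (7), and the first two claims of (b) follow.

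Finally, $P^{-1}r(\theta)=SQy-P^{-1}x$ is linear in $\iota\theta$. Hence

$$\big((1-t)P^{-1}+tP_*^{-1}\big)r(\theta(t))=(1-t)P^{-1}r(\theta)+tP_*^{-1}r(\theta_*).$$

Multiplying by $P$ gives (8). □

**Lemma 2.** *Let $\mathcal M=\mathcal M_\infty\cap\Theta$. Then $\operatorname{dist}(\theta,\mathcal M)^2\le C\,\mathcal R_\infty(\theta)$ for all $\theta\in\Theta$.*

*Proof.* Consider the nonnegative quadratic form

$$\mathcal E(G,Q)=\mathbb E|T\Sigma Qy-GTy|^2.$$

Let $\mathcal Z$ be its kernel and $\gamma$ its smallest positive eigenvalue. Since $|Pz|\ge|z|$ on $\Theta$,

$$\mathcal R_\infty(\theta)\ge\mathcal E(\iota\theta)\ge\gamma\operatorname{dist}(\iota\theta,\mathcal Z)^2.$$

Also $\iota(\mathcal M)=\mathcal K\cap\mathcal Z$. The point $(bI,\Sigma^{-1}/b)$ belongs to $\mathcal M_\infty$ and is interior to $\Theta$, because $b>1$ and $\|\Sigma^{-1}\|\le M$. Its image $\phi^\circ\in\mathcal Z$ under $\iota$ is thus the centre of a closed ball of some radius $\rho>0$ contained in $\mathcal K$. Lemma 5 and (7) give

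$$\operatorname{dist}(\theta,\mathcal M)\le\frac{\kappa^2D}{\rho\sqrt\gamma}\sqrt{\mathcal R_\infty(\theta)}.\qquad\square$$

The functions $F$, $\mathcal R_\infty$ and $\mathcal R_{n,N}$ are polynomials of degree at most four in $\theta$. Bounds on their coefficients therefore control all their derivatives on bounded sets.

**Lemma 3.** *With probability at least $1-CN^{1-p/2}$, the following hold.*

1. *The coefficients of $F-\mathcal R_\infty$ are at most $C\sqrt{\log N/N}$ in absolute value, and $\frac12\mathcal R_\infty(\theta)\le F(\theta)\le2\mathcal R_\infty(\theta)$ for every $\theta$.*
2. *The coefficients of $\mathcal R_{n,N}-F$ are at most $C\varepsilon$ in absolute value.*
3. *$|\sqrt{\mathcal R_{n,N}}-\sqrt F|\le C/\sqrt n$ on $\mathcal B_M$.*

*Proof.* We use the Fuk–Nagaev inequality (Nagaev [1979]). For i.i.d. centred real variables with $\mathbb E|\zeta_i|^p\le1$ and $p>2$, it gives constants $C_p,c_p>0$ such that

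$$\mathbb P\Big(\Big|\sum_{i=1}^N\zeta_i\Big|>s\Big)\le C_pNs^{-p}+2e^{-c_ps^2/N}\qquad(s>0).$$

Thus an average of $N$ i.i.d. variables bounded in $L^p$ lies within $C\sqrt{\log N/N}$ of its mean, with probability at least $1-CN^{1-p/2}$.

Let $\xi_i=T_i\otimes y^{(i)}$, viewed as a vector, and let $U_i=\xi_i\xi_i^\top$. By Assumption 1, $U_i\in L^p$. By the Marcinkiewicz–Zygmund inequality, $\sqrt n\,\Delta_i$ is bounded in $L^{2p}$ uniformly in $n$. Moreover, $\Delta_i$ is centred and independent of $U_i$. We apply the preceding estimate to the entries of $U_i$ and of $\sqrt n\,U_i\otimes\Delta_i$, and to $n|U_i||\Delta_i|^2$. With $\widehat\Gamma=\frac1N\sum_iU_i$ and $\Gamma=\mathbb EU_1$, this yields

$$|\widehat\Gamma-\Gamma|\le C\sqrt{\frac{\log N}N},\qquad\Big|\frac1N\sum_iU_i\otimes\Delta_i\Big|\le C\sqrt{\frac{\log N}{nN}},\qquad\frac1N\sum_i|U_i||\Delta_i|^2\le\frac Cn.\tag{9}$$

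Almost surely, every $\xi_i$ lies in the range of $\Gamma$. Hence the first bound gives $\frac12\Gamma\preceq\widehat\Gamma\preceq2\Gamma$ once $N$ exceeds a constant. Smaller $N$ are covered by enlarging $C$ in the failure probability. Each coordinate of $r_i(\theta)$ is a linear functional of $\xi_i$ whose coefficients are fixed polynomials in $\theta$. This proves claim 1.

Next,

$$\mathcal R_{n,N}(\theta)-F(\theta)=\frac2N\sum_i\langle r_i(\theta),PT_i\Delta_iQy^{(i)}\rangle+\frac1N\sum_i|PT_i\Delta_iQy^{(i)}|^2.$$

The coefficients of the first sum are fixed linear functions of the second average in (9). Those of the second sum are bounded by a constant times the third average. This proves claim 2. The second sum is at most $C/n$ on $\mathcal B_M$, so the triangle inequality in the empirical $L^2$ norm gives claim 3. □

*Proof of Theorem 1.* We work on the event of Lemma 3.

**Step 1 - choosing a target.** Fix $\theta=(P,Q)\in\Theta$. We claim that some $\theta_*\in\mathcal M$ satisfies

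$$z^\top PP_*^{-1}z\ge\tfrac12|z|^2\ \text{ for all }z,\qquad|\theta-\theta_*|\le2D\operatorname{dist}(\theta,\mathcal M).\tag{10}$$

If $\operatorname{dist}(\theta,\mathcal M)\le1/2$, take a nearest point of $\mathcal M$. Then $\|PP_*^{-1}-I\|\le\|P-P_*\|\le1/2$. Otherwise take $\theta_*=\theta^\star$. Then $PP_*^{-1}=P$, Lemma 1(a) applies, and $|\theta-\theta_*|\le D\le2D\operatorname{dist}(\theta,\mathcal M)$.

**Step 2 - a descent path.** Since $F\le2\mathcal R_\infty$, every $r_i(\theta_*)$ vanishes. Applying (8) with $S=T_i\Sigma$ and using (10), we get

$$(1-t/2)\,|r_i(\theta(t))|\le(1-t)\,|r_i(\theta)|.$$

Now $(1-t/2)^2\ge1-t$, and $\operatorname{dist}(\theta,\mathcal M)^2\le CF(\theta)$ by Lemmas 2 and 3. Hence there is a constant $K\ge1$ such that

$$F(\theta(t))\le(1-t)F(\theta),\qquad|\theta(t)-\theta|\le Kt\sqrt{F(\theta)}\qquad(0\le t\le1).\tag{11}$$

**Step 3 - contraction.** By Lemma 3, $F$ is bounded on $\Theta$ by a constant, and $\nabla F$ is $L$-Lipschitz there for a constant $L$. Also $|\nabla\mathcal R_{n,N}-\nabla F|\le C\varepsilon$ on $\Theta$. Let $\eta_0=\min(1,1/(2L))$. Lemma 4 and (11) give

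$$F(\theta_{k+1})\le\Big(1-\frac\eta{4K^2}\Big)F(\theta_k)+C\eta\varepsilon^2.$$

Summing the geometric series and using $\mathcal R_\infty\le2F$, we obtain

$$\mathcal R_\infty(\theta_k)\le C\big(\varepsilon^2+e^{-\eta k/(4K^2)}\big).\tag{12}$$

**Step 4 - risk bounds.** Since $\mathcal V$ is bounded on $\Theta$, (3) and (12) imply (5). If $\theta_0$ is stationary, the iterates are constant and we let $k\to\infty$. For the last assertion, $\sqrt{\mathcal R'_\infty}$ is Lipschitz on $\Theta$ and vanishes on $\mathcal M$. Lemma 2 then gives $\mathcal R'_\infty\le C'\mathcal R_\infty$ on $\Theta$, and we apply (3) for $p_A'$. □

*Proof of Remark 1.* By Lemma 3, the minimality of $\widehat\theta$, and $F(\theta^\star)=0$,

$$\sqrt{F(\widehat\theta)}\le\sqrt{\mathcal R_{n,N}(\theta^\star)}+C/\sqrt n\le2C/\sqrt n.$$

Now use $\mathcal R_\infty\le2F$ and (3). □

*Proof of Remark 2.* As $P+P^\top$ has eigenvalues of both signs, there is $W\succ0$ with $\operatorname{Tr}(WP^\top W)=0$. Let $T=WO$, with $O$ Haar distributed on the orthogonal group. Then $\mathbb E[T^\top P^\top T]=d^{-1}\operatorname{Tr}(WP^\top W)I=0$. At $(P,0)$ we have $\nabla_P\mathcal R_n=0$ and $\nabla_Q\mathcal R_n=-2\Sigma\,\mathbb E[T^\top P^\top T]\,\Sigma=0$. □

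*Proof of Proposition 1.* Let $\theta_*=(I,Q_*)$ attain the minimum in the statement. By (8) and Lemma 1(a), each training residual satisfies $|r(\theta(t))|\le(1-t)|r(\theta)|+t\kappa|r(\theta_*)|$. Convexity of the square gives

$$\mathcal R_{n,N}(\theta(t))\le(1-t)\mathcal R_{n,N}(\theta)+t\kappa^2\mathcal R_{n,N}(\theta_*).$$

Put $v_k=\mathcal R_{n,N}(\theta_k)-\kappa^2\mathcal R_{n,N}(\theta_*)$ and $B=\kappa^4D^2/\eta$. The first part of Lemma 4 gives $v_{k+1}\le(1-t)v_k+Bt^2$ for every $t\in[0,1]$. Take $t=1$ for $k=0$, and $t=2/(k+1)$ afterwards. Induction yields $v_k\le4B/(k+1)$ for $k\ge1$. □

## C Proofs for Subsection 3.2

*Proof of Theorem 2.* Write $R=\mathcal R_{n,N}$. Below, $o(1)$ denotes a deterministic bound that tends to zero as $\min(n,N)\to\infty$, and $n_0$ is taken sufficiently large. By Lemma 3, the coefficients of $R-\mathcal R_\infty$ are $o(1)$.

Assumption 2 says that $\mathcal Z=\mathbb R\,(I,\Sigma^{-1})$. Every zero of $\mathcal R_\infty$ has invertible $P$, because $T$ is invertible. So $\mathcal M_\infty$ consists of the rescalings of $\theta^\star$.

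**Step 1 - fixing the scale.** When $s=\operatorname{Tr}(P)/d\ne0$, put $\nu(\theta)=(P/s,sQ)$. This point lies in the affine space $\mathcal S=\{\operatorname{Tr}P=d\}$. The Hessian of $\mathcal R_\infty$ at $\theta^\star$ in the direction $(\dot P,\dot Q)$ is $2\mathcal E(-\dot P,\dot Q)$. It is positive for every nonzero direction with $\operatorname{Tr}\dot P=0$.

Hence there are a constant $\mu>0$ and a fixed closed ball $\mathcal O\subset\mathcal S$ about $\theta^\star$, of radius at most $1/2$, on which $R$ is $\mu$-strongly convex. The minimizer $\tilde\theta$ of $R$ on $\mathcal O$ satisfies $|\tilde\theta-\theta^\star|\le|\nabla R(\theta^\star)|/\mu=o(1)$, so it is interior to $\mathcal O$. Because $R=R\circ\nu$, every rescaling of $\tilde\theta$ is an unconstrained local minimizer of $R$. With $R_*=R(\tilde\theta)$,

$$R(\theta)-R_*\ge\frac\mu2|\nu(\theta)-\tilde\theta|^2\qquad\text{whenever }\nu(\theta)\in\mathcal O.\tag{13}$$

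By compactness, $\nu(\theta)$ is defined for all $\theta\in\mathcal B_M$ with $\mathcal R_\infty(\theta)$ small enough, and

$$\nu(\theta)\to\theta^\star\quad\text{uniformly on }\mathcal B_M\text{ as }\mathcal R_\infty(\theta)\to0.\tag{14}$$

**Step 2 - identifying the minimizer.** The point $(bI,\Sigma^{-1}/b)$ is interior to $\Theta$, so the corresponding rescaling of $\tilde\theta$ lies in $\Theta\subset\mathcal B_M$. Any minimizer $\widehat\theta$ over $\mathcal B_M$ therefore has $R(\widehat\theta)\le R_*$. By Remark 1 and (14), $\nu(\widehat\theta)\in\mathcal O$. Then (13) gives $\nu(\widehat\theta)=\tilde\theta$. This proves uniqueness of the transformer and shows that $R_*=\min_{\mathcal B_M}R$.

**Step 3 - local contraction.** Since $\iota(sP,Q/s)=\iota(P,Q)/s$, the rescalings of $\tilde\theta$ correspond to the nonzero points of the line $\tilde{\mathcal Z}=\mathbb R\,\iota\tilde\theta$. This line passes within $o(1)$ of $\phi^\circ$, so Lemma 5 applies to it with radius $\rho/2$.

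Let $\theta\in\Theta$ satisfy $\nu(\theta)\in\mathcal O$, and put $\omega=|\nu(\theta)-\tilde\theta|$. The map $\iota$ is $4$-Lipschitz on $\mathcal O$, and $\operatorname{Tr}(P)/d\ge1$. Thus $\operatorname{dist}(\iota\theta,\tilde{\mathcal Z})\le4\omega$. By Lemma 5, (7) and (13), some rescaling $\theta_*\in\Theta$ of $\tilde\theta$ satisfies

$$|\theta-\theta_*|\le C\omega\le K'\sqrt{R(\theta)-R_*},\tag{15}$$

where $K'\ge1$ is a constant.

Let $g(s)=R(\theta_*+s(\theta-\theta_*))-R_*$ for $s\in[0,1]$. Then $g(0)=g'(0)=0$. By Taylor's theorem and (15), at some point of $[0,1]$ we have $g''=2g(1)\ge2|\theta-\theta_*|^2/K'^2$. Also $|g'''|\le C|\theta-\theta_*|^3$. So $g$ is convex if $\omega$ is below a constant $\omega_0$, and then $g(1-t)\le(1-t)g(1)$.

Reduce $\eta_0$ if necessary so that Lemma 4 applies to $R-R_*$. Using it with no gradient error, we conclude that one step of (4) from such a point multiplies $R-R_*$ by at most $1-\eta/(4K'^2)$.

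**Step 4 - global rate.** By (12) and (14), there is a constant $C_1$ such that every iterate with $\eta k\ge C_1$ satisfies the conditions of Step 3. For these $k$ we obtain $R(\theta_k)-R_*\le Ce^{-c\eta k}$. Since $\nu$ preserves $P\otimes Q$, (13) gives the same bound for $|P_k\otimes Q_k-\widehat P\otimes\widehat Q|^2$. For $\eta k<C_1$, both quantities are bounded by a constant, and we enlarge $C$. □

## D Proofs for Subsections 3.3 and 3.4

*Proof of Theorem 3.* **Step 1 - a cubic potential.** Define $\psi:\mathbb R\to[0,\infty)$ by $\psi(1)=0$ and $\psi'(s)=\bar s^2-\bar s$, where $\bar s$ is the point of $[1,\kappa]$ nearest to $s$. For symmetric $P$, set

$$\Psi(\theta)=\operatorname{Tr}\psi(P)+\tfrac12|Q-Q_*|^2.$$

On $[1,\kappa]$ we have $\psi(s)=(s-1)^2(2s+1)/6$, so $\Psi(\theta_1)\le\frac\kappa2|\theta_1-\theta_*|^2$.

The gradient of $\Psi$ is $(\psi'(P),Q-Q_*)$, and it is $2\kappa$-Lipschitz. Indeed, $\psi'$ is $2\kappa$-Lipschitz, and if $(\alpha_j,v_j)$ and $(\alpha'_l,v'_l)$ are orthonormal eigensystems of $P$ and $P'$, then

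$$|\psi'(P)-\psi'(P')|^2=\sum_{j,l}\big(\psi'(\alpha_j)-\psi'(\alpha_l')\big)^2\langle v_j,v_l'\rangle^2\le4\kappa^2|P-P'|^2.$$

Take any residual $r(\theta)=PSQy-x$, and write $\ell=|r|^2$ and $r_*=r(\theta_*)$. On $\Theta_{\rm sym}$,

$$\begin{aligned}\langle\nabla\Psi,\nabla\ell\rangle&=2\big\langle r,\ (P^2-P)SQy+PS(Q-Q_*)y\big\rangle\\&=2\langle r,P(r-r_*)\rangle\\&\ge\langle r,Pr\rangle-\langle r_*,Pr_*\rangle\ \ge\ \ell(\theta)-\kappa\ell(\theta_*).\end{aligned}\tag{16}$$

**Step 2 - a pathwise bound.** Since $1<\kappa\le M$, on $\Theta_{\rm sym}$ we have

$$|\nabla\ell_i|^2\le8h_i\ell_i,\qquad\ell_i\le2\kappa^2h_i,\qquad\ell_i(\theta_*)\le2h_i.\tag{17}$$

The projection in (6) first symmetrizes the update of $P$. This does not increase the norm of the update or change its inner product with $\nabla\Psi$. It then clips the eigenvalues of $P$ to $[1,\kappa]$ and projects $Q$ onto a convex set containing $Q_*$. Neither operation increases $\Psi$. By smoothness, (16) and (17),

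$$\Psi(\theta_{i+1})\le\Psi(\theta_i)-\eta_i\big(\ell_i(\theta_i)-\kappa\ell_i(\theta_*)\big)+8\kappa\eta_i^2h_i\,\ell_i(\theta_i).$$

The last term is at most $\eta_i\ell_i(\theta_i)/2$. With $w_i=1/\max(\tau,h_i)$, summation gives

$$\sum_{i=1}^Nw_i\ell_i(\theta_i)\le16\kappa^2|\theta_1-\theta_*|^2+2\kappa\sum_{i=1}^Nw_i\ell_i(\theta_*).\tag{18}$$

**Step 3 - passing to the risk.** Put $\Lambda=\log(2/\delta)$. Let $\mu_i$ be the conditional mean of $w_i\ell_i(\theta_i)$ given the first $i-1$ prompts. By (17), $w_i\ell_i(\theta_i)\le2\kappa^2$ and $w_i\ell_i(\theta_*)\le2$. Lemma 6 shows that, with probability at least $1-\delta$,

$$\sum_i\mu_i\le2\sum_iw_i\ell_i(\theta_i)+4\kappa^2\Lambda,\qquad\sum_iw_i\ell_i(\theta_*)\le\frac{2N}\tau\mathcal R_n(\theta_*)+2\Lambda.$$

Again by (17), $\tau w_i\ell_i\ge\ell_i-2\kappa^2(h_i-\tau)_+$. Since $\theta_i$ is independent of the $i$-th prompt, $\tau\mu_i\ge\mathcal R_n(\theta_i)-2\kappa^2\tau/N$. Combining these bounds with (18) yields

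$$\frac1N\sum_i\mathcal R_n(\theta_i)\le8\kappa\,\mathcal R_n(\theta_*)+\frac{\kappa^2\tau}N\big(32|\theta_1-\theta_*|^2+12\Lambda+2\big).\tag{19}$$

**Step 4 - averaging.** For a fresh prompt, put $G_i=P_i^{-1}$ and $z_i=G_ir(\theta_i)=SQ_iy-G_ix$. Their averages satisfy $\bar G=\bar P^{-1}$ and $\bar z=\bar G\,r(\bar\theta)$. The function

$$(G,z)\mapsto z^\top G^{-1}z=\sup_v\,(2v^\top z-v^\top Gv)$$

is jointly convex for $G\succ0$. Since $\kappa^{-1}I\preceq G_i\preceq I$,

$$\frac1\kappa|r(\bar\theta)|^2\le\bar z^\top\bar G^{-1}\bar z\le\frac1N\sum_iz_i^\top G_i^{-1}z_i\le\frac1N\sum_i|r(\theta_i)|^2.$$

Take expectations over the fresh prompt, apply (19), and use $12\Lambda+2\le32\Lambda$. □

*Proof of Corollary 1.* We first check the condition on $\tau$. Theorem 6.1 of Wainwright [2019] states that, for $t>0$,

$$\mathbb P\Big(\|Y_n\|^{1/2}>\|\Sigma\|^{1/2}(1+t)+\sqrt{\operatorname{Tr}(\Sigma)/n}\Big)\le e^{-nt^2/2}.$$

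For $q\ge1$, the $L^q$ norm of $\|Y_n\|^2$ is therefore at most $Cq^2\lambda^2$. By Minkowski's inequality in an eigenbasis of $\Sigma$, that of $|y|^2$ is at most $Cq\operatorname{Tr}\Sigma$. Take $q=\log N$. We have $h_1\le c_A^2|y|^2(1+M^2\|Y_n\|^2)$, with $y$ and $Y_n$ independent, so $\|h_1\|_{L^q}\le\tau/e$ when $C_0$ is large. Hence

$$\mathbb E(h_1-\tau)_+\le\tau^{1-q}\,\mathbb Eh_1^q\le\tau/N.$$

For $B\succeq0$, the Gaussian fourth-moment formula gives

$$\mathbb E\big[(yy^\top-\Sigma)B(yy^\top-\Sigma)\big]=\Sigma B\Sigma+\operatorname{Tr}(B\Sigma)\Sigma\preceq2\operatorname{Tr}(B\Sigma)\Sigma.$$

With $B=Q\Sigma Q^\top$, this yields

$$\mathcal V(\theta)\le2\|P\|^2c_A^2\operatorname{Tr}(\Sigma)\operatorname{Tr}(Q\Sigma Q^\top\Sigma).\tag{20}$$

Let $Q_*$ invert $\Sigma$ on its top $J$ eigenvectors and vanish on their orthogonal complement. Then $\|Q_*\|\le M$ and $|\theta_1-\theta_*|^2\le JM^2$. By (3) and (20),

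$$\mathcal R_n(\theta_*)\le c_A^2\sum_{j>J}\sigma_j+\frac{2c_A^2J\operatorname{Tr}\Sigma}n.$$

Theorem 3 now bounds $\mathcal R_n(\bar\theta)$. Finally, $\mathcal R_m\le\mathcal R_n+(1/m-1/n)_+\mathcal V$ by (3). We bound $\mathcal V(\bar\theta)$ by (20), using $\operatorname{Tr}(\bar Q\Sigma\bar Q^\top\Sigma)\le M^2\operatorname{Tr}(\Sigma^2)$. □

*Proof of Corollary 2.* Testing the Galerkin equation with $u_d$ gives $a_0\|\nabla u_d\|_{L^2}^2\le|y|\,\|u_d\|_{L^2}$. By Poincaré's inequality, $|x|=\|u_d\|_{H^1}\le c_A|y|$, where $c_A$ depends only on $\Omega$ and $a_0$. Our choice of output basis gives $\mathbb E\|u_d-\widehat u_d\|_{H^1}^2=\mathcal R_m(\bar\theta)$.

The matrix $\Sigma$ is a compression of the covariance of $f$, so $\sigma_j\le K_fj^{-\beta}$ by the min–max principle. Thus $\operatorname{Tr}\Sigma$, $\operatorname{Tr}(\Sigma^2)$ and $\lambda$ are bounded independently of the Galerkin space, and

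$$J\le(K_fM)^{1/\beta},\qquad\sum_{j>J}\sigma_j\le\sum_{j\ge1}\min(K_fj^{-\beta},M^{-1})\le CM^{1/\beta-1}.$$

Apply Corollary 1 with $\delta=1/N$, and then the triangle inequality. □

## E Auxiliary lemmas

The following facts are standard. We include proofs for completeness.

**Lemma 4.** *Let $\nabla g$ be $L$-Lipschitz on a closed convex set $\Theta$. Let $0<\eta\le1/(2L)$, $\theta\in\Theta$, and $\theta^+=\Pi_\Theta(\theta-\eta(\nabla g(\theta)+e))$. For every $\theta'\in\Theta$,*

$$g(\theta^+)\le g(\theta')+|\theta'-\theta|^2/\eta+2\eta|e|^2.$$

*Suppose also that $g(\theta)\ge0$, that $\eta\le2K^2$, and that for each $t\in[0,1]$ some $\theta'\in\Theta$ satisfies $g(\theta')\le(1-t)g(\theta)$ and $|\theta'-\theta|\le Kt\sqrt{g(\theta)}$. Then*

$$g(\theta^+)\le\Big(1-\frac{\eta}{4K^2}\Big)g(\theta)+2\eta|e|^2.$$

*Proof.* The point $\theta^+$ minimizes over $\Theta$ the function

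$$q(z)=g(\theta)+\langle\nabla g(\theta)+e,z-\theta\rangle+\frac{|z-\theta|^2}{2\eta}.$$

Smoothness and the bound $|\langle e,z-\theta\rangle|\le\eta|e|^2+|z-\theta|^2/(4\eta)$ give, for $z\in\Theta$,

$$g(z)-\eta|e|^2\le q(z)\le g(z)+|z-\theta|^2/\eta+\eta|e|^2.$$

The first claim follows from $q(\theta^+)\le q(\theta')$. For the second, take $t=\eta/(2K^2)$. □

**Lemma 5.** *Let $\mathcal K$ be compact and convex, with diameter at most $D$. Let $\mathcal Z$ be a linear subspace, and suppose that $\mathcal K$ contains the closed ball of radius $\rho$ about some $\phi^\circ\in\mathcal Z$. Then, for $\phi\in\mathcal K$,*

$$\operatorname{dist}(\phi,\mathcal K\cap\mathcal Z)\le\frac D\rho\operatorname{dist}(\phi,\mathcal Z).$$

*Proof.* Let $z$ be the projection of $\phi$ onto $\mathcal Z$, and assume $s=|z-\phi|>0$. The point $v=\phi^\circ+\rho(z-\phi)/s$ lies in $\mathcal K$. Therefore

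$$\frac{\rho\phi+sv}{\rho+s}=\frac{\rho z+s\phi^\circ}{\rho+s}\in\mathcal K\cap\mathcal Z.$$

Its distance from $\phi$ is $s|v-\phi|/(\rho+s)\le sD/\rho$. □

**Lemma 6.** *Let $Z_1,\dots,Z_N\in[0,B]$ be adapted to a filtration, and let $\mu_i$ be the conditional mean of $Z_i$ given the past. For $\Lambda>0$, each of the following holds with probability at least $1-e^{-\Lambda}$:*

$$\sum_i\mu_i\le2\sum_iZ_i+2B\Lambda,\qquad\sum_iZ_i\le2\sum_i\mu_i+B\Lambda.$$

*Proof.* On $[0,1]$ we have $e^{-z}\le1-z/2$ and $e^z\le1+2z$. By successive conditioning, both $\exp\big(\sum_i(\mu_i/2-Z_i)/B\big)$ and $\exp\big(\sum_i(Z_i-2\mu_i)/B\big)$ have expectation at most one. Markov's inequality gives the two bounds. □
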